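# Uniform Mean Estimation on Every Subclass

Claude

*Autonomous unpublished manuscript*

## Abstract

A Glivenko–Cantelli class remains Glivenko–Cantelli when functions are removed. UME-learnability, which allows arbitrary estimators, can be lost in this way. We ask which collections of product measures on $\{0,1\}^{\mathbb N}$ are UME-learnable on *every* set of coordinates. For analytic collections whose means take values in a finite set, we show that this holds exactly when the collection contains no binary tree with one branch planted in a noisy background. For means $1/3$ and $2/3$, the only obstructions are the tree collection of Devale, Devulapalli and Hanneke, which is itself learnable, and its mirror image. It follows that finitely many fixed non-learnable collections account for all non-learnability in this setting. The criterion is strictly weaker than separability, and it holds for finite unions of intervals but fails for half-planes. We extend it to real-valued means under a tameness hypothesis, and show that neither this hypothesis nor analyticity can be dropped.

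## 1 Introduction

Following Vapnik and Chervonenkis (1971), a class $\mathcal F$ of binary functions is $P$-Glivenko–Cantelli if
$$\mathbb E\sup_{f\in\mathcal F}|\mathbb P_nf-Pf|\xrightarrow{n\to\infty}0. \tag{1}$$
For countable $\mathcal F$, the vector of function values has a law on $\{0,1\}^{\mathbb N}$, and (1) says that the empirical mean approaches the mean vector $q$ in $\ell_\infty$. Devale, Devulapalli and Hanneke (2025) call a collection of such laws *UME-learnable* if some algorithm $\mathcal A$, given a sample $S$ of size $n$, satisfies
$$\mathbb E\|\mathcal A(S)-q\|_\infty\xrightarrow{n\to\infty}0 \tag{2}$$
for every law in the collection. They prove that separability of the mean vectors is sufficient, and that learnability survives countable unions.

Property (1) passes to subclasses, and so does separability. Property (2) does not, because an estimator may use one coordinate to learn about another. Devale et al. observe that the product measures with means in $\{\frac13,\frac23\}^{\mathbb N}$, denoted $\mathcal Q_{tert}$, are not learnable. Adding noiseless coordinates that announce the means produces a learnable collection $\mathcal Q_{round}$. Hence containing a bad structure does not rule out learnability. This suggests two questions.

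*Which collections remain learnable however coordinates are deleted? Is there a bad structure that every non-learnable collection must contain?*

When every coordinate is noisy, the natural guesses are the separable collections and $\mathcal Q_{tert}$. Both guesses are wrong. The answers come from a third example of Devale et al. In $\mathcal Q_{tree}$, the coordinates are the nodes of the infinite binary tree. The mean is $\frac23$ on an unknown branch and $\frac13$ elsewhere. It was introduced as a learnable collection, but we show that it is the obstruction.

### Our Contributions

- **A forbidden-substructure theorem.** An analytic collection of product measures with means in a finite set $\Sigma$ is learnable on every set of coordinates if and only if it contains no tree with a noisy background (Theorem 11). In that case it is a countable union of collections that are identified without error from $|\Sigma|+1$ data points.
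- **A finite list of bad structures.** For each $\Sigma$, we give finitely many non-learnable collections, one of which occurs inside every non-learnable analytic collection (Corollary 12).
- **Real-valued means.** The theorem holds with approximate trees for tame collections (Theorem 14). These include the analytic collections with means bounded away from $0$ and $1$ that fat-shatter no infinite set.

## 2 Related Works

**Estimation beyond the empirical mean.** Cohen and Kontorovich (2023) determine the product measures for which the empirical mean converges, and Blanchard et al. (2024) treat correlated coordinates. Cohen et al. (2025) allow arbitrary estimators and prove an impossibility theorem for symmetric collections whose means approach $\{0,1\}$. The closest work is Devale et al. (2025). In our setting, we replace their separability condition by the weakest sufficient condition that is inherited by subclasses. Hopkins et al. (2023) and Holzman et al. (2026) study arbitrary estimators with sample sizes that are uniform over the distributions. To our knowledge, learnability on all subclasses has not been studied.

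**Planted paths.** Arias-Castro et al. (2008) study the detection of a path in a noisy tree, and Lev et al. (2015) study the recovery of infinite sequences from Gaussian noise. The second-moment computation in Section 4 is standard in that literature. Our main result is the converse: in our setting, every failure of learnability produces a tree.

**Forbidden structures.** Rosenthal (1974) and van Handel (2013) prove dichotomies whose obstruction is an infinite shattered set. Binary trees occur in the basis theorems of Todorcevic (1999) for compact sets of Baire class one functions. The star number of Hanneke and Yang (2015) can be viewed as a finite analogue of our obstruction. Our proof grows finite configurations that stay large for a $\sigma$-ideal, a scheme borrowed from descriptive set theory (Miller, 2012). The new ingredient is a notion of largeness defined by statistical tests.

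### 2.1 Notation

We write $\mathrm{Prod}(q)$ for the product measure with mean vector $q$, and $X^{(i)}_j$ for coordinate $j$ of the $i$th data point. A collection of product measures is identified with its set $M\subseteq[0,1]^{\mathbb N}$ of mean vectors. A value is *noisy* if it is neither $0$ nor $1$.

Measurability refers to product topologies, and estimators are Borel maps. A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, as are projections of analytic sets and their intersections with Borel sets (Kechris, 1995).

We write $s\preceq b$ when $s$ is an initial segment of $b$, and $[m]=\{1,\dots,m\}$. We use the one-tree case of the theorem of Halpern and Läuchli (1966):

**(HL)** For every finite colouring of the finite strings over $[m]$, there are integers $\ell_0<\ell_1<\cdots$ and a map $\pi$ from strings to strings such that the range of $\pi$ is monochromatic, $|\pi(u)|=\ell_{|u|}$, and $\pi(u)i\preceq\pi(ui)$ for all $u$ and all $i\in[m]$.

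## 3 Definitions and Main Results

**Definition 1.** $M$ is **UME-learnable** if some sequence of estimators satisfies (2) for every $q\in M$, with $S\sim\mathrm{Prod}(q)^n$. It is **hereditarily UME-learnable** if $M|_J=\{(q_j)_{j\in J}:q\in M\}$ is UME-learnable for every infinite $J\subseteq\mathbb N$. The learner for $M|_J$ knows $J$ and sees only the coordinates in $J$.

**Definition 2.** Let $a\ne c$. $M$ **contains the $(a,c)$-tree** if there are distinct coordinates $j_s$, indexed by the nonempty binary strings, such that for every $b\in\{0,1\}^{\mathbb N}$ some $q^b\in M$ satisfies
$$q^b_{j_s}=c\ \text{ if } s\preceq b,\qquad q^b_{j_s}=a\ \text{ otherwise.}$$
We call $a$ the *background*.

Apart from its constant root coordinate, $\mathcal Q_{tree}$ is the $(\frac13,\frac23)$-tree. The next two definitions serve the real-valued case.

**Definition 3.** $M$ **contains an approximate tree** if there are $\gamma>0$, distinct coordinates $j_s$, and numbers $a_s\in[\gamma,1-\gamma]$, $c_s\in[0,1]$, $\eta_s\ge0$ such that:

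- $|a_s-c_s|\ge\gamma$ for all $s$, and $\eta_s\to0$ as $|s|\to\infty$;
- for every $b$, some $q^b\in M$ has $|q^b_{j_s}-t^b_s|\le\eta_s$ for all $s$, where $t^b_s=c_s$ if $s\preceq b$ and $t^b_s=a_s$ otherwise.

**Definition 4.** $M$ **contains an $m$-cube** if there are disjoint closed intervals $I_1,\dots,I_m$ and an infinite set $J$ such that every $\sigma:J\to[m]$ is realized by some $q\in M$, meaning $q_j\in I_{\sigma(j)}$ for all $j\in J$.

Put $V_\delta=\{0,1\}\cup[\delta,1-\delta]$. We call $M$ **tame** if it is a countable union of analytic sets, each of which lies in $V_\delta^{\mathbb N}$ for some $\delta>0$ and contains no $m$-cube for some $m$.

**Main Results.**

- A collection containing an approximate tree has a non-learnable restriction (Theorem 5).
- For analytic collections with finitely many mean values, trees with a noisy background are the only obstruction (Theorem 11).
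- For tame collections, approximate trees are the only obstruction (Theorem 14).
- None of the three requirements in the definition of tameness can be dropped (Appendix A).

## 4 Trees Destroy Hereditary Learnability

The collection $\mathcal Q_{tree}$ is learnable because its number of paths grows only exponentially with the depth. Deleting most levels makes this growth as fast as we like.

**Theorem 5.** *If $M$ contains an approximate tree, then there is an infinite $J$ with the following property. For every algorithm $\mathcal A$, some $q\in M|_J$ satisfies $\|\mathcal A(S)-q\|_\infty\ge\gamma/4$ almost surely at every sample size.*

*Proof.* Choose $0=d_0<d_1<\cdots$ such that $2^{d_k-d_{k-1}}\ge k$, and $\eta_s\le\gamma2^{-k-2}/k!$ whenever $|s|=d_k$ and $k\ge1$. Let $L_0$ consist of the empty string. Form $L_k$ by selecting, for each string in $L_{k-1}$, exactly $k$ extensions of length $d_k$, called its children. Put $L=\bigcup_{k\ge1}L_k$, and identify $L$ with $J=\{j_s:s\in L\}$. Then $|L_k|=k!$ and $\sum_{s\in L}\eta_s\le\gamma/4$.

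Draw $b$ by moving to a uniformly random child at every level. Fix $n$. Given $b$, draw an ideal sample $S'\sim\mathrm{Prod}(t^b|_L)^n$. We claim that every Borel map $g$ satisfies
$$\mathbb P(g(S')=b)=0. \tag{3}$$

Let $P_0=\mathrm{Prod}((a_s)_{s\in L})^n$. For $v\in L_k$, let $P_v$ be the law of $S'$ given $v\preceq b$. Let $\rho_s$ be the likelihood ratio of mean $c_s$ to mean $a_s$ for the $n$ observations at $s$. Under $P_0$, the $\rho_s$ are independent, have mean $1$, and are at most $\Lambda=\gamma^{-n}$.

On finitely many levels, the density $f$ of $P_v$ with respect to $P_0$ is the average of $\prod_{s\preceq b}\rho_s$ over the branches through $v$. Two independent such branches share at least $k+i$ nodes of $L$ with probability at most $1/i!$. Therefore
$$\mathbb E_{P_0}f^2\le\sum_{i\ge0}\frac{\Lambda^{k+i}}{i!}=\Lambda^ke^\Lambda .$$
By Cauchy–Schwarz, $P_v(E)\le(\Lambda^ke^\Lambda P_0(E))^{1/2}$ for every cylinder event $E$, and by approximation for every Borel event. The events $\{v\preceq g(S')\}$, for $v\in L_k$, are disjoint. Concavity of the square root gives
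$$\mathbb P(g(S')=b)\le\frac1{k!}\sum_{v\in L_k}P_v\big(v\preceq g(S')\big)\le\Big(\frac{\Lambda^ke^\Lambda}{k!}\Big)^{1/2}.$$
Letting $k\to\infty$ proves (3).

Given $\mathcal A$, let $g_n(S)$ be the branch that always moves to the first child $s$ with $|\mathcal A(S)_s-c_s|<\gamma/2$, or to the first child if there is no such $s$. If $\|\mathcal A(S)-q^b|_J\|_\infty<\gamma/4$, then $g_n(S)=b$.

Apply (3) to the countably many maps that flip a fixed finite set of entries and then apply some $g_n$. For almost every $b$, all these maps fail almost surely on the ideal sample. Fix such a $b$. Since $\sum_{s\in L}\eta_s<\infty$, a sample $S$ from $\mathrm{Prod}(q^b|_J)$ can be coupled with $S'$ so that they almost surely differ in finitely many entries. Hence $g_n(S)\ne b$ almost surely, for every $n$. ∎

## 5 Tree-Free Collections Are Learnable

We use statistics whose value is almost surely determined by $q$. Because they are not random, one such statistic can choose the coordinates on which the next is computed, and the same sample can be reused. We show that these statistics either decode the collection or fail in a way that builds a tree.

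Fix $\delta\in(0,\frac12)$, $\varepsilon>0$ and an integer $K\ge1$. In Lemmas 6–9, all vectors lie in $V_\delta^{\mathbb N}$ and $S\sim\mathrm{Prod}(q)^{K+2}$.

A map $T$ from $V_\delta^{\mathbb N}$ to a standard Borel space is **observable** if there is a Borel map $\hat T$ such that, for every $q$, we have $\hat T(S)=T(q)$ almost surely. A Borel function of countably many observables is observable.

**Lemma 6.** *Let $D(q)\subseteq\mathbb N$ be observable. There is an observable $v(q)\in[0,1]^K\cup\{*\}$ that equals $*$ exactly when $q$ has finitely many noisy coordinates in $D(q)$. Otherwise, $v(q)$ lists the first $K$ moments of a probability measure on the closure of the noisy values of $q$ in $D(q)$.*

*Proof.* For fixed $q$, the estimated set $\hat D(S)$ almost surely equals the deterministic set $D=D(q)$. For $0\le k\le K$, put
$$Y_{j,k}=X^{(1)}_j\big(1-X^{(2)}_j\big)\prod_{i=3}^{k+2}X^{(i)}_j .$$
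Its mean is $w_jq_j^k$, where $w_j=q_j(1-q_j)$. It vanishes almost surely at coordinates that are not noisy, and $w_j\ge\delta(1-\delta)$ at the others. Thus $\sum_{j\in D}Y_{j,0}$ is almost surely finite if $D$ has finitely many noisy coordinates, and almost surely infinite otherwise. Output $*$ when it is finite.

In the other case, the strong law of large numbers gives, for $1\le k\le K$,
$$\frac{\sum_{j\in D,\,j\le N}Y_{j,k}}{\sum_{j\in D,\,j\le N}Y_{j,0}}-\frac{\sum_{j\in D,\,j\le N}w_jq_j^k}{\sum_{j\in D,\,j\le N}w_j}\xrightarrow{N\to\infty}0\quad\text{almost surely.}$$
The two sequences of vectors therefore have the same compact set of cluster points. Output the lexicographically least one, which is a Borel function of the first sequence. The second sequence consists of moment vectors of probability measures on the noisy values. Weak compactness completes the proof. ∎

A set $B\subseteq V_\delta^{\mathbb N}$ is **small** if there are Borel maps $g_1,g_2,\dots$ such that each $q\in B$ has an index $i$ with $\|g_i(S)-q\|_\infty\le\varepsilon$ almost surely. Subsets and countable unions of small sets are small.

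An observable $T$ with values in $[r]$ **resolves** a family of sets $(A_1,\dots,A_r)$ if $\{q:q\in A_{T(q)}\}$ is small. In words, outside a small set of exceptions, $T$ names a member that does not contain $q$. A nonempty finite family is **tangled** if no observable resolves it.

**Lemma 7.**

1. *The family $(A)$ is tangled if and only if $A$ is not small.*
2. *If $(A_i)$ is tangled and every member of a nonempty finite family $(B_u)$ contains some $A_i$, then $(B_u)$ is tangled. In particular, members of tangled families are nonempty.*
3. *If $(A_1,\dots,A_r)$ is tangled and $A_1=\bigcup_{k\ge1}A^k$, then $(A^k,A_2,\dots,A_r)$ is tangled for some $k$.*

*Proof.* Part 1 is the definition. For part 2, choose $i(u)$ with $A_{i(u)}\subseteq B_u$. If $T$ resolves $(B_u)$, then $i(T)$ resolves $(A_i)$.

For part 3, suppose that $T_k$ resolves the $k$th family for every $k$. Let $T(q)=T_k(q)$ for the least $k$ with $T_k(q)\ne1$, and let $T(q)=1$ if there is no such $k$. If $q\in A_{T(q)}$, then $q$ is an exception for some $T_k$. Thus $T$ resolves the original family, a contradiction. ∎

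Write $A[j,I]=\{q\in A:q_j\in I\}$. A *system of cells* is a finite family $\mathcal I$ consisting of $\{0\}$, $\{1\}$ and closed subintervals of $[\delta,1-\delta]$. The latter are the *noisy cells*, and they may be single points.

The next lemma is the main step. It finds a coordinate that varies on one member of a tangled family, but whose moments do not tell the members apart.

**Lemma 8.** *Let $(A_1,\dots,A_r)$ be tangled, and let $\mathcal I$ cover all values taken by vectors in these sets. For every $j_0$ there are $j>j_0$ and $R_1,\dots,R_r\subseteq\mathcal I$ such that:*

- *(i) the family of all $A_i[j,I]$, with $i\in[r]$ and $I\in R_i$, is tangled;*
- *(ii) $\bigcup R_1$ has diameter greater than $\varepsilon$;*
- *(iii) there are probability measures $\nu_1,\dots,\nu_r$ with the same first $K$ moments, each $\nu_i$ carried by the noisy cells of $R_i$.*

*Proof.* Call a subset $R\subseteq[r]\times\mathcal I$ a *pattern*, and put $R_i=\{I:(i,I)\in R\}$. Call $R$ *wide* if it satisfies (ii).

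For each $j$ and each nonempty pattern $R$ whose family $(A_i[j,I])_{(i,I)\in R}$ is not tangled, fix a resolving observable $T_{j,R}$ with values in $R$. Let $B$ be the union of their countably many sets of exceptions, so $B$ is small.

Let $R^j(q)$ be the set of pairs that differ from $T_{j,R}(q)$ for every such $R$. The sequence $(R^j(q))_j$ is observable and has two properties.

- If $R=R^j(q)$ is nonempty, then its family at $j$ is tangled. Otherwise $T_{j,R}(q)$ would both belong to $R$ and be excluded from it.
- If $q\in A_i\setminus B$ and $q_j\in I$, then $(i,I)\in R^j(q)$.

Suppose the lemma fails. We construct an observable $T$ that resolves $(A_i)$. For each wide $R$, apply Lemma 6 to
$$D_R(q)=\{j>j_0:R^j(q)=R\}$$
to obtain $v_R(q)$.

*Case 1: $v_R(q)\ne*$ for some wide $R$.* Take the first such $R$. Since $D_R(q)$ is nonempty, $R$ satisfies (i) and (ii) at some $j>j_0$, so it violates (iii). Hence, for some $i$, the vector $v_R(q)$ lies outside the compact set of moment vectors of probability measures on the noisy cells of $R_i$. Let $T(q)$ be the least such $i$.

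*Case 2: $v_R(q)=*$ for every wide $R$.* Let $T(q)=1$.

The map $T$ is observable. Let $q\in A_{T(q)}\setminus B$. In Case 1, the second property puts all noisy values of $q$ in $D_R(q)$ inside the noisy cells of $R_{T(q)}$. By Lemma 6, this contradicts the choice of $T(q)$. So Case 2 holds and $q\in A_1$.

Now estimate $q_j$ as follows. If $R^j(q)$ is not wide, use the least point of $\bigcup R^j_1(q)$. This is observable, and it is within $\varepsilon$ of $q_j$ by the second property. If $R^j(q)$ is wide, use $X^{(1)}_j$. Only finitely many of these coordinates are noisy, and at the others the estimate is almost surely exact.

Overwriting finitely many coordinates of this estimator by rational constants gives countably many Borel maps. They show that $\{q:q\in A_{T(q)}\}\setminus B$ is small. Thus $T$ resolves $(A_i)$, a contradiction. ∎

Now let $M\subseteq V_\delta^{\mathbb N}$ be analytic, and fix a continuous surjection $\phi:\mathbb N^{\mathbb N}\to M$. A *piece* is a set $\phi(C)$ together with a chosen closed set $C$. If $A=\phi(C)$ and $I$ is closed, then $A[j,I]$ is the piece given by $\{z\in C:\phi(z)_j\in I\}$.

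We will refine tangled families of pieces in stages. After stage $k$, we always use Lemma 7(3) to shrink the closed sets being refined to diameter at most $2^{-k}$ in a fixed complete metric. With this convention, every infinite chain of successive refinements has a common point in $M$.

Write $x\pm\eta$ for $[x-\eta,x+\eta]$. We say that $M$ **branches at precision $\eta$** if the following holds. For every tangled family of pieces $(A_1,\dots,A_r)$ and every $j_0$, there are $j>j_0$, $a\in[\delta,1-\delta]$ and $c\in[0,1]$ with $|a-c|\ge\varepsilon/2$ such that
$$\big(A_1[j,c\pm\eta],\ A_1[j,a\pm\eta],\ A_2[j,a\pm\eta],\dots,A_r[j,a\pm\eta]\big)\text{ is tangled.} \tag{4}$$

**Lemma 9.** *Suppose $M$ is not small. If it branches at every positive precision, it contains an approximate tree. If it branches at precision $0$, it contains one with all $\eta_s=0$.*

*Proof.* We maintain a tangled family indexed by the leaves of a finite binary tree, starting with $(M)$. We split the leaves in level order, always using new coordinates. To split $s$, apply (4) twice, at precision $2^{-|s|}$ or $0$ as appropriate.

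First apply it with $A_s$ as the first member, and record $j_{s0},a_{s0},c_{s0}$. Let $A_{s0}$ be the $c$-piece of $A_s$, and let $A_{s1}$ be its $a$-piece. Replace every other member by its $a$-piece.

Then apply it with $A_{s1}$ as the first member, and record $j_{s1},a_{s1},c_{s1}$. Replace $A_{s1}$ by its $c$-piece and discard its $a$-piece. Replace every other member, including $A_{s0}$, by its $a$-piece. The family stays tangled by Lemma 7(2).

For each $b$, let $q^b$ be a common point of the pieces along $b$. At the coordinate $j_s$, these pieces were restricted to the interval around $c_s$ if $s\preceq b$, and to the interval around $a_s$ otherwise. Definition 3 holds with $\gamma=\min(\delta,\varepsilon/2)$. ∎

It remains to pass from smallness to learnability. We use minimum-distance selection (Yatracos, 1985), in the same role as the tournament of Devale et al. (2025).

**Lemma 10.** *Let $g_1,g_2,\dots$ be Borel maps, each using finitely many data points. Suppose that for every $q\in M$ and every $\varepsilon>0$, some $g_i$ is almost surely within $\varepsilon$ of $q$. Then $M$ is UME-learnable.*

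*Proof.* Given $2N$ data points, compute $y^i=g_i$ for $i\le N$ on the first half, using the zero vector if $g_i$ needs more data. For each pair $i,i'$, take the first coordinate $j$ with $|y^i_j-y^{i'}_j|>\|y^i-y^{i'}\|_\infty-1/N$. Let $F$ be the set of these coordinates.

Let $\hat q$ be the empirical mean of the second half. Output the first $y^i$ that minimizes $\max_{j\in F}|y^i_j-\hat q_j|$. With $\Delta=\max_{j\in F}|\hat q_j-q_j|$, the triangle inequality bounds the error by
$$3\min_{i\le N}\|y^i-q\|_\infty+2\Delta+1/N .$$
The first term tends to $0$ in expectation by hypothesis. Since $|F|\le N^2$, Hoeffding's inequality gives $\mathbb E\Delta\to0$. ∎

**Theorem 11.** *Let $\Sigma\subseteq[0,1]$ be finite and let $M\subseteq\Sigma^{\mathbb N}$ be analytic. The following are equivalent.*

1. *$M$ is hereditarily UME-learnable.*
2. *$M$ contains no $(a,c)$-tree with $0<a<1$.*
3. *Every restriction of $M$ is a countable union of collections, each having an estimator that almost surely returns the exact mean vector from $|\Sigma|+1$ data points.*

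*Proof.* Theorem 5 gives 1 ⇒ 2, and Lemma 10 gives 3 ⇒ 1.

Assume 2. This condition and analyticity pass to restrictions, so it suffices to decompose $M$ itself. We may assume $|\Sigma|\ge2$. Take $K=|\Sigma|-1$, choose $\delta$ with $\Sigma\subseteq V_\delta$, and let $\varepsilon$ be less than half the smallest gap in $\Sigma$. If $M$ is small, rounding the maps $g_i$ to $\Sigma$ gives the decomposition.

Suppose $M$ is not small. Apply Lemma 8 to any tangled family of pieces, with the points of $\Sigma\cup\{0,1\}$ as cells. A probability measure on $\Sigma$ is determined by its first $K$ moments, so the $\nu_i$ coincide. Any of their atoms is a noisy value $a$ with $\{a\}\in R_i$ for all $i$. By (ii), $R_1$ contains a cell $\{c\}$ with $|a-c|>\varepsilon/2$. Lemma 7(2) now gives (4) with $\eta=0$.

By Lemma 9, $M$ contains a tree with $\eta_s=0$ and $a_s,c_s\in\Sigma$, where every $a_s$ is noisy. Colour each nonempty string $s$ by $(a_s,c_s)$, colour the empty string arbitrarily, and apply (HL). The coordinates $j_{\pi(s)}$ form an $(a,c)$-tree with $0<a<1$, contradicting 2. ∎

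No tree on the list is redundant. The $(a,c)$-tree takes only the values $a$ and $c$. It does not contain the $(c,a)$-tree, because two of its distinct vectors share the value $c$ at only finitely many coordinates.

Let $F_{a,c}$ be the collection with mean $c$ on an unknown branch and mean $a$ elsewhere, in the tree whose nodes at level $k-1$ have $k$ children. We omit the root coordinate.

**Corollary 12.** *For $0<a<1$ and $c\ne a$, the collection $F_{a,c}$ is not UME-learnable. For finite $\Sigma$, every analytic $M\subseteq\Sigma^{\mathbb N}$ that is not UME-learnable has a restriction that includes such an $F_{a,c}$ with $a,c\in\Sigma$, up to relabelling of coordinates.*

*Proof.* The proof of Theorem 5 extracts $F_{a,c}$ from the $(a,c)$-tree and shows that it is not learnable. Theorem 11 supplies the tree. ∎

No two coordinates of $F_{a,c}$ are shattered. In particular, a non-learnable collection need not contain $\mathcal Q_{tert}$.

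## 6 The Characterization Extends to Tame Collections

For real values, equal moments no longer force the measures in Lemma 8 to coincide. They do force an approximately common value when one measure occupies few cells.

**Lemma 13.** *For all $m$, $\delta$ and $\eta>0$ there is $h>0$ with the following property. Let a probability measure $\nu$ be carried by at most $2m$ subintervals of $[\delta,1-\delta]$, each of length at most $h$. Then there is $a\in[\delta,1-\delta]$ such that every probability measure on $[0,1]$ with the same first $4m$ moments as $\nu$ gives positive mass to $a\pm\eta$.*

*Proof.* Otherwise, take counterexamples $\nu_t$ with $h_t\to0$. A subsequence converges weakly to a measure $\nu$ supported on at most $2m$ points $x_i\in[\delta,1-\delta]$. Let $a$ be an atom of $\nu$.

For each $t$, some $\nu'_t$ shares the first $4m$ moments of $\nu_t$ and gives no mass to $a\pm\eta$. A weak limit point $\nu'$ shares these moments with $\nu$ and has no atom at $a$. Integrating $\prod_i(x-x_i)^2$ shows that $\nu'$ is carried by the points $x_i$. The moments then force $\nu'=\nu$, a contradiction. ∎

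**Theorem 14.** *A tame collection is hereditarily UME-learnable if and only if it contains no approximate tree.*

*Proof.* Necessity is Theorem 5. Tameness and the absence of approximate trees pass to restrictions. By Lemma 10, it therefore suffices to prove the following: if an analytic $M\subseteq V_\delta^{\mathbb N}$ contains no $m$-cube and no approximate tree, then it is small for $K=4m$ and every $\varepsilon>0$. By Lemma 9, we only need to show that $M$ branches at every precision $\eta>0$.

Take $h\le\eta/2$ that satisfies Lemma 13 for $\eta/2$. Divide $[\delta,1-\delta]$ into equal closed cells of length at most $h$. Fix a tangled family of pieces $(A_1,\dots,A_r)$ and an index $j_0$.

We proceed in rounds. At the start of round $k\ge0$, we have auxiliary pieces $(B_u)_{u\in[m]^k}$ that form a tangled family together with the $A_i$. Initially the only auxiliary piece is a copy of $A_1$. Apply Lemma 8 to the combined family, with $A_1$ first, to obtain a coordinate $j_{k+1}>j_k$.

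Suppose some $B_u$ receives fewer than $2m$ noisy cells. Apply Lemma 13 to its measure to obtain $a$. Every $\nu_i$ gives positive mass to $a\pm\eta/2$, so every $R_i$ has a cell inside $a\pm\eta$. By (ii), some $c\in\bigcup R_1$ has $|c-a|>\varepsilon/2$, and its cell lies inside $c\pm\eta$. Lemma 7(2) gives (4), and we stop.

Otherwise every $B_u$ receives at least $2m$ noisy cells. Among them are $m$ disjoint cells $I^u_1,\dots,I^u_m$. Put $B_{ui}=B_u[j_{k+1},I^u_i]$ and leave $A_1,\dots,A_r$ unchanged. The new family is tangled by Lemma 7(2), and we begin the next round.

If the process never stops, then every $\sigma\in[m]^{\mathbb N}$ yields a vector $q\in M$ with
$$q_{j_{k+1}}\in I^{\sigma_1\cdots\sigma_k}_{\sigma_{k+1}}\quad\text{for all }k\ge0.$$
Colour $u$ by the tuple $(I^u_1,\dots,I^u_m)$ and apply (HL). The coordinates $j_{\ell_0+1},j_{\ell_1+1},\dots$ then form an $m$-cube, a contradiction. ∎

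An analytic collection is tame if each of its vectors takes finitely many values, even when these values depend on the vector. Indeed, the vectors in $V_{1/k}^{\mathbb N}$ with at most $k$ values form a closed set with no $(k+1)$-cube. An analytic subset of $[\delta,1-\delta]^{\mathbb N}$ that fat-shatters no infinite set is also tame, since it contains no $2$-cube.

## 7 Examples

The collections $\mathcal Q_{tert}$, $\mathcal Q_{round}$ and $\mathcal Q_{tree}$ all contain the $(\frac13,\frac23)$-tree, so none is hereditarily learnable. The $(0,\frac12)$-tree is hereditarily learnable, whereas the $(\frac12,0)$-tree is not.

Further examples come from classification. For a class $\mathcal H$ of subsets of a countable domain, let $M_{\mathcal H}=\{\frac13+\frac13\mathbf 1_H:H\in\mathcal H\}$. A data point labels the whole domain, with each label flipped independently with probability $\frac13$. Hereditary learnability means that, on every set of points, all the true labels can be recovered with probability tending to $1$. The empirical mean fails on every such collection over an infinite domain, and $M_{\mathcal H}$ is separable only when $\mathcal H$ is countable.

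**Proposition 15.** *If $\mathcal H$ consists of the intersections of $\mathbb Q$ with finite unions of real intervals, then $M_{\mathcal H}$ is non-separable and hereditarily UME-learnable.*

*Proof.* The class is uncountable. The sets whose indicators alternate at most $k$ times form a compact family, so $M_{\mathcal H}$ is Borel.

Suppose it contains a tree on a set $J\subseteq\mathbb Q$. Since $\mathcal H$ is closed under complements, each branch $\{j_s:s\preceq b\}$ is a finite union of order-convex subsets of $J$. One of them, $C_b$, is infinite. Distinct branches give sets $C_b$ with finite intersection.

If $x\in C_b$, then $C_b$ has infinitely many points on at least one side of $x$. On a given side of $x$, the convex sets through $x$ are nested. Hence $x$ lies in at most two of the sets $C_b$. This is impossible, since $J$ is countable and there are uncountably many branches. Theorem 11 applies. ∎

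**Proposition 16.** *If $\mathcal H$ consists of the closed half-planes restricted to $\mathbb Q^2$, then $M_{\mathcal H}$ is UME-learnable but not hereditarily UME-learnable.*

*Proof.* For each disc with rational centre and radius, enumerate its rational points and take the upper limit of the running averages of their labels. By the strong law, these statistics almost surely equal a fixed Borel function of the half-plane's parameters. This function is injective: for two distinct half-planes, some such disc lies inside one and misses the other. An injective Borel map between Polish spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15). So one data point identifies the half-plane.

Now let $[l_s,r_s]$ be the intervals in the construction of the middle-thirds Cantor set, and let $x_b$ be the point with address $b$. Put $j_s=(l_s+r_s,\ l_sr_s)$. The half-plane $\{(u,v):v\le x_bu-x_b^2\}$ contains $j_s$ exactly when $(x_b-l_s)(x_b-r_s)\le0$, that is, when $s\preceq b$. This is a $(\frac13,\frac23)$-tree, and Theorem 5 applies. ∎

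The class in Proposition 15 has infinite VC dimension, while the class in Proposition 16 has VC dimension $3$.

## 8 Conclusion

We characterized learnability on all sets of coordinates for tame collections of product measures. The condition is the absence of a planted tree with a noisy background. For analytic collections with finitely many mean values, this gives a dichotomy. Either every restriction splits into countably many exactly identifiable parts, or some restriction forces every estimator to have a fixed positive error at all sample sizes.

## 9 Extensions and open problems

- Sections 5 and 6 use independence between coordinates in their learnability proofs only through the strong law in Lemma 6. That law holds for bounded pairwise independent variables. So if $M$ is tame and contains no approximate tree, the collection of *all* pairwise independent distributions with mean in $M$ is hereditarily UME-learnable.
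- We do not characterize hereditary learnability for all analytic collections of product measures. Appendix A exhibits two further obstructions, one from slowly vanishing noise and one from matching moments. A complete list is open.
- For general dependent coordinates, every Glivenko–Cantelli collection and every collection with separable means is hereditarily learnable. It is open whether a forbidden-substructure theorem holds in that generality.

## Appendix A. None of the hypotheses can be dropped

The third example below uses moment matching, a standard device for lower bounds on mixtures of binomials (see, for example, Tian et al., 2017).

**Proposition 17.** *There are collections of each of the following kinds that contain no approximate tree and are not hereditarily UME-learnable:*

1. *a non-analytic subset of $\{\frac13,\frac23\}^{\mathbb N}$;*
2. *a compact subset of $(0,1)^{\mathbb N}$ with no $3$-cube;*
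3. *a compact subset of $[\frac14,\frac34]^{\mathbb N}$.*

*Proof of 1.* Let $E\subseteq\{0,1\}^{\mathbb N}$ be a Bernstein set, so that $E$ and its complement both meet every nonempty perfect set. Let $M$ consist of the vectors of $\mathcal Q_{tree}$ whose branch lies in $E$.

In the proof of Theorem 5, every algorithm fails on a Borel set of branches that has full measure under a non-atomic law. That set contains a perfect set, so it meets $E$. Hence $M$ is not hereditarily learnable.

Since only two values occur, an approximate tree in $M$ would yield an exact tree by rounding below a deep node and applying (HL). By the remark after Theorem 11, it would be a $(\frac13,\frac23)$-tree. Each of its branches $\beta$ would list infinitely many nodes of a unique branch $b(\beta)\in E$. The map $\beta\mapsto b(\beta)$ is continuous and injective, so $E$ would contain a perfect set, a contradiction. By Theorem 11, $M$ is not analytic.

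*Proof of 2.* Let $M=\prod_j\{p_j,1-p_j\}$, where $p_j=1/\log(j+100)<\frac14$. Its values approach $\{0,1\}$, so it contains no approximate tree and no $3$-cube.

Its non-learnability is an instance of Theorem 1 of Cohen et al. (2025), whose argument is as follows. Under the uniform prior, any rule identifies coordinate $j$ with probability at most $1-p_j^n$. By independence, it identifies all coordinates with probability at most $\prod_j(1-p_j^n)=0$. An estimate within $\frac14$ of $q$ would identify all of them.

*Proof of 3.* We define finite sets $W_j$ and $H_j\subseteq[0,h_j]$ recursively, starting from $h_1=1/32$. Put
$$W_j=\{\tfrac14,\tfrac12\}+H_1+\dots+H_{j-1}.$$
Choose distinct numbers $t_x\in(0,\frac12)$ for $x\in W_j$. With $U$ uniform on $\{0,\dots,j\}$, let $\lambda^x_j$ be the law of
$$\frac{h_j}{2}\Big(1+\cos\frac{2\pi(U+t_x)}{j+1}\Big).$$
These measures have disjoint supports. They have the same first $j$ moments, because the average of a trigonometric polynomial of degree at most $j$ over $j+1$ equally spaced angles is its constant term.

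Let $H_j$ be the union of their supports, let $e_j$ be the smallest gap in $H_j$, and put $h_{j+1}=e_j/4$. Then $\sum_{k>j}h_k\le e_j/3$ and $\sum_kh_k\le1/24$.

Generate a random vector sequentially by
$$q_j=\tfrac14+\tfrac14b_j+\sum_{k<j}U_{j,k}.$$
Here $b_j$ is a fair bit and $U_{j,k}\sim\lambda_k^{q_k}$, all independent given the past. Let $M$ be the compact set of possible outcomes.

Suppose $q,q'\in M$ differ at coordinate $k$. Then $U_{j,k}\ne U'_{j,k}$ for every $j>k$. Comparing the first summand at which $q_j$ and $q'_j$ differ gives $|q_j-q'_j|\ge2e_k/3$. In contrast, two branches of an approximate tree give distinct vectors with $\liminf_j|q_j-q'_j|=0$. So $M$ contains no approximate tree.

Now fix $n$, and let $O_j$ denote the $n$ observations at coordinate $j$. Given everything at earlier coordinates, the law of $(b_j,O_j)$ depends only on the first $n$ moments of the variables $U_{j,k}$. For $k\ge n$, these moments do not depend on $q_k$. Therefore, given everything at the first $n-1$ coordinates, the pairs $(b_j,O_j)$ with $j\ge n$ are independent.

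Each value of $O_j$ has probability at least $4^{-n}$ under either value of $b_j$. So, given also the sample, these bits are independent, and each takes any specified value with probability at most $1/(1+4^{-n})$. The probability of guessing all of them is zero. An estimate within $1/12$ of $q$ would determine all of them. Hence, for almost every $q$, the error is almost surely at least $1/12$ for every $n$, and $M$ is not UME-learnable. ∎
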